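# Limits on Invariant Approximate Subgame Perfection in Node-and-Choice Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close to equilibrium a rule for randomized play can come if it must respect the isomorphisms of Streufert's category **NCG**. Games are finite and have no chance moves. Error is the gain from a unilateral deviation when utilities lie in $[0,1]$. For perfect-recall games with at most $n$ nested subgames, the least worst-case error of an invariant behavioral rule, measured in the worst subgame, lies between $1-4/\sqrt n$ and $1-1/(4\sqrt n)$. The lower bound needs only two players. Consequently, a behavioral rule on perfect-recall games that respects both isomorphisms and subgame inclusions has worst-case error $1$, the trivial bound. In contrast, when subgames are ignored, the least worst-case error of an invariant mixed rule is exactly $1/e$. Here the lower bound needs only two players who move once and simultaneously.

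*Keywords:* isomorphic invariance, ordinal regret, subgame inclusion. *Classifications:* JEL C72, C73; MSC 91A18, 91A70.

## 1. Introduction

### 1.1. A question about invariance

Streufert 2020 (henceforth "SG") organizes extensive-form games into a category **NCG**, and regards a concept as translatable when the category's isomorphisms preserve it. SG Proposition 3.7 shows that pure-strategy Nash equilibrium passes this test. Mixed equilibrium fails it, because an isomorphism may apply any strictly increasing transformation to each player's utilities (SG note 1).

Since pure equilibria need not exist, a quantitative question remains. Suppose that one randomized profile is selected in each finite game, and that isomorphisms preserve the selection. How close to equilibrium can the selection be? And how close can it be in every subgame?

### 1.2. Summary and Motivation

Throughout, games are finite and, as in SG, have no chance moves. Errors are measured with utilities in $[0,1]$, so every rule has error at most $1$.

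*Subgame Perfection.* Theorem 4.1 constructs a two-player perfect-recall game with $n$ rounds. For each behavioral profile, there is an isomorphic copy of this game in which some player, in some subgame, gains more than $1-4/\sqrt n$ by deviating. Theorem 4.2 shows that this rate is optimal up to the constant, for perfect-recall games with any number of players.

*Subgame Inclusions.* SG singles out subgame inclusions as another important kind of morphism. Corollary 4.3 shows that a behavioral rule which respects these as well as isomorphisms has no nontrivial guarantee, even on two-player perfect-recall games.

*Nash Equilibrium.* Theorem 4.4 shows that every finite game has a mixed profile which is a $1/e$-equilibrium in all its isomorphic copies at once. Theorem 4.5 shows that $1/e$ cannot be lowered, even for two-player simultaneous-move games. Thus SG Proposition 3.7 has an approximate extension to mixed strategies, while subgame perfection has none that is uniform over games.

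*The Examples.* Both lower bounds come from one hide-and-seek game. The difficulty is that every risk a player faces must be created by her opponent, and an opponent who is only approximately optimizing has much freedom to help her. The game is designed so that such help is costly.

*Related Literature.* The closest categorical work is Streufert 2021, which proves invariance of pure Nash and subgame-perfect equilibria in a related category. Tohmé and Viglizzo 2023 and Kawamori 2026 study which morphisms of strategic games respect pure equilibria.

The closest noncategorical work is Conitzer 2024. It studies exact equilibria that survive every cardinal representation of ordinal preferences, in settings where folk theorems apply. Other papers change the equilibrium concept, using stochastic dominance (Fishburn 1978) or voting rules (Gemp, Qian, Lanctot, and Larson 2026). For two players, the construction of Daskalakis, Mehta, and Papadimitriou 2009 uses only best replies to pure strategies, and so gives error $1/2$ in all isomorphic copies. I know of no earlier bounds for the subgame question.

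Several ingredients are borrowed. The weights behind Theorem 4.4 discretize the minimax-regret price distribution of Bergemann and Schlag 2008, whose constant is also $1/e$. Combining worst-case regret with a fixed point goes back to Hyafil and Boutilier 2004. Games in which a player searches a subset were used to force large supports by Althöfer 1994 and by Feder, Nazerzadeh, and Saberi 2007.

### 1.3. Organization

Section 2 gives definitions and removes the quantification over isomorphisms. Section 3 builds the examples, and Section 4 states the bounds. Appendix A supports Section 2, Appendix B concerns subgame perfection, and Appendix C concerns Nash equilibrium.

## 2. Preliminaries

### 2.1. Games and isomorphisms

A *node-and-choice game* $\Gamma=(I,T,(C_i)_{i\in I},\otimes,(U_i)_{i\in I})$ has a player set $I$, a rooted tree with node set $T$, and disjoint choice sets $C_i$ (SG Section 3.1). Choice $c$ at node $t$ leads to node $t\otimes c$. The nodes at which a given choice is feasible form an information set. Each $U_i$ is a real-valued function on the plays. A pure strategy $S_i$ names one feasible choice at each information set of player $i$. All games below have finite $I$ and $T$. A game is *normalized* iff all its utilities lie in $[0,1]$.

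SG Corollary 3.5 and Proposition 3.6 give the following description of an isomorphism $\gamma:\Gamma\to\Gamma'$. It consists of bijections $\iota$, $\tau$, and $\delta$ of players, nodes, and choices which respect $\otimes$ and the ownership of choices, together with strictly increasing bijections $\beta_i$ between the utility ranges, such that
$$U'_{\iota(i)}(\tau(Z))=\beta_i(U_i(Z))$$
for every player $i$ and play $Z$. Every such tuple is an isomorphism. It carries strategies bijectively to strategies, and the play induced by a profile to the play induced by the image profile.

A decision node $r$ is a *subgame root* iff every information set that meets $\{t\mid r\preccurlyeq t\}$ is included in that set. Let $\Gamma_r$ be the subgame starting at $r$, with the same players and inherited utilities (SG Proposition 3.3). The *height* of $\Gamma$ is the largest number of subgame roots on one play.

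A game has *perfect recall* iff, at each information set, the paths to its nodes contain the same sequence of the mover's own choices.

### 2.2. Profiles and regret

A *mixed profile* $\sigma$ lists independent distributions $\sigma_i$ over the players' pure strategies. In a perfect-recall game, a *behavioral profile* $b$ lists a distribution over the choices at each information set. It is regarded as the mixed profile which draws all these choices independently. Its restriction to $\Gamma_r$ is $b|_r$.

An isomorphism $\gamma$ carries $\sigma$ to a profile $\gamma\sigma$. A profile is *symmetric* iff every automorphism fixes it. Define *regret* and *ordinal regret* by
$$\operatorname{reg}(\Gamma,\sigma)=\max_{i,S_i}\big(\mathbb E_{S_i,\sigma_{-i}}U_i-\mathbb E_\sigma U_i\big),$$
$$R(\Gamma,\sigma)=\max_{i,S_i,\,u\in\mathbb R}\big(\Pr\nolimits_{S_i,\sigma_{-i}}(U_i\ge u)-\Pr\nolimits_\sigma(U_i\ge u)\big).$$
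Both are nonnegative, and neither changes if mixed deviations are allowed. Isomorphisms preserve $R$.

**Proposition 2.1.** *Let $\gamma:\Gamma\to\Gamma'$ range over the isomorphisms from $\Gamma$ to normalized games. Then the following hold.*

*(a) $R(\Gamma,\sigma)=\sup_\gamma\operatorname{reg}(\Gamma',\gamma\sigma)$.*

*(b) If $b$ is behavioral and $r$ is a subgame root, then $R(\Gamma_r,b|_r)=\sup_\gamma\operatorname{reg}(\Gamma'_{\tau(r)},(\gamma b)|_{\tau(r)})$.* (Proof A.1.)

### 2.3. Invariant rules

Consider a class of games closed under isomorphism. A *rule* $\Psi$ assigns a mixed profile to each game in the class. It is *behavioral* iff these profiles are behavioral. It is *invariant* iff $\Psi(\Gamma')=\gamma\Psi(\Gamma)$ for every isomorphism $\gamma:\Gamma\to\Gamma'$.

A rule's *error* is the supremum of $\operatorname{reg}(\Gamma,\Psi(\Gamma))$ over the normalized games in the class. A behavioral rule's *subgame error* is the supremum of $\operatorname{reg}(\Gamma_r,\Psi(\Gamma)|_r)$ over those games and their subgame roots.

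Two observations connect rules with single games.

[R1] For an invariant rule, the error is $\sup_\Gamma R(\Gamma,\Psi(\Gamma))$. If the rule is behavioral, the subgame error is $\sup_{\Gamma,r}R(\Gamma_r,\Psi(\Gamma)|_r)$. This follows from Proposition 2.1.

[R2] Choose one game in each isomorphism class, and a symmetric profile for it. Transporting these profiles along isomorphisms defines an invariant rule. The transport is unambiguous because two isomorphisms with the same source and target differ by an automorphism.

## 3. Two Examples

### 3.1. One round

Take an integer $M\ge2$, and set $K=(M+1)^{2M}$ and $N=MK$. Write $[N]=\{1,\dots,N\}$. An *action* is a pair $(a,A)$ such that
$$\varnothing\ne A\subseteq[N],\qquad a\in[N],\qquad a\le M|A|.$$
Call $a$ the action's *location* and $|A|$ its *size*. The player hides at $a$ and searches $A$.

Two players choose actions simultaneously. Suppose one chooses $(a,A)$ and her opponent chooses $(a',A')$. She is *blocked* iff
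$$a\in A'\quad\text{and}\quad|A'|\le\min\{|A|,K\}.$$
She *succeeds* iff $a'\in A$ and she is not blocked. Otherwise she *fails*. Her *score* is $1/|A|$ if she succeeds and $0$ if she fails.

Let $\Lambda_M$ be the game whose utilities are these scores. Player 1 moves at the root, and player 2 moves at one information set containing all the root's immediate successors. Choices are tagged by their information sets to keep them distinct.

Fix a mixed action for the opponent of player $i$. For each integer $k\ge0$, let $Q_i(k)$ be the largest probability with which the opponent's location falls in a fixed set of at most $k$ points. Thus $Q_i(k)=1$ for $k\ge N$.

**Lemma 3.1.** *The following hold.*

*(a) For $1\le k\le N$, player $i$ has a mixed action, using only size $k$, which succeeds with probability at least $(1-1/M)Q_i(k)$.*

*(b) An action of size at most $k$ succeeds with probability at most $Q_i(k)$.*

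*(c) If a player succeeds with size at most $K$, her opponent fails.*

*(d) The increments $Q_i(k+1)-Q_i(k)$ are nonnegative, nonincreasing in $k$, and at most $1/(k+1)$.*

*Proof.* (a) Search a $k$-element set attaining $Q_i(k)$. Choose the location uniformly from the $M\min\{k,K\}$ permitted ones. Against each opposing action, at most $\min\{k,K\}$ of these are blocked.

(b) Success requires $a'\in A$.

(c) Suppose both players succeed and one size is at most $K$. Each player's location lies in the other's set. So the player with the weakly smaller size blocks the other, which is a contradiction.

(d) The increment is the $(k+1)$st largest location probability, or zero if $k\ge N$. ∎

### 3.2. Many rounds

Take $n\ge1$ and set $M=4n^2$. In the game $\Lambda^n$, the two players play $n$ rounds of $\Lambda_M$, and both actions are revealed after each round.

A player's *record* is the list of her $n$ scores, except that every score before her last failure is replaced by $0$. Thus a failure erases all her earlier winnings. She ranks plays by comparing her records lexicographically, starting with the first round. Let $U_i$ be any representation of this ranking with values in $[0,1]$.

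The game $\Lambda^n$ has perfect recall. Its subgame roots are the histories consisting of fewer than $n$ complete rounds. So its height is $n$.

Both examples have perfect recall and hence no absentmindedness. So SG Theorems 4.5 and 4.8 provide isomorphic copies in the choice-sequence and choice-set styles.

## 4. Bounds

### 4.1. Subgame perfection

**Theorem 4.1.** *Every behavioral profile $b$ of $\Lambda^n$ has a subgame root $r$ such that*
$$R(\Lambda^n_r,b|_r)>1-\frac4{\sqrt n}.$$
(Proof B.1.)

Informally, suppose each subgame's ordinal regret is at most $1-\rho$. Then in each round, a player must either take a risk of failure or make her opponent fail. These forced losses accumulate at a rate of order $\rho^2$ per round. The next theorem shows that no perfect-recall game forces a faster rate.

**Theorem 4.2.** *Suppose $\Gamma$ is a finite perfect-recall game of height at most $n$. Then $\Gamma$ has a symmetric behavioral profile $b$ such that, at every subgame root $r$,*
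$$R(\Gamma_r,b|_r)\le1-\frac1{4\sqrt n}.$$
(Proof B.4.)

Say that a behavioral rule *respects subgame inclusions* iff $\Psi(\Gamma_r)=\Psi(\Gamma)|_r$ for all $\Gamma$ and $r$.

**Corollary 4.3.** *(a) On finite perfect-recall games of height at most $n$, the infimum of the subgame errors of invariant behavioral rules lies between $1-4/\sqrt n$ and $1-1/(4\sqrt n)$. The same bounds hold on the two-player games in this class.*

*(b) On finite two-player perfect-recall games of unrestricted height, every invariant behavioral rule has subgame error $1$. If the rule also respects subgame inclusions, it has error $1$.*

*Proof.* Part (a) follows from Theorems 4.1 and 4.2, [R1], and [R2]. For (b), let $n$ grow in Theorem 4.1 and use [R1]. Finally, a subgame of a normalized game is normalized. So a rule that respects subgame inclusions has error equal to its subgame error. ∎

### 4.2. Nash equilibrium

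The following upper bound does not assume perfect recall.

**Theorem 4.4.** *Every finite game $\Gamma$ has a symmetric mixed profile $\sigma$ with $R(\Gamma,\sigma)\le1/e$.* (Proof C.1.)

**Theorem 4.5.** *Every mixed profile $\sigma$ of $\Lambda_M$ satisfies $R(\Lambda_M,\sigma)\ge1/e-3/M$.* (Proof C.2.)

**Corollary 4.6.** *On finite games, the least error of an invariant rule is exactly $1/e$. The same holds on finite two-player simultaneous-move games.*

*Proof.* Use Theorem 4.4 with [R1] and [R2]. For the lower bound, use Theorem 4.5 with [R1], and let $M$ grow. ∎

On perfect-recall games, the rule attaining $1/e$ can be made behavioral. Replace each mixed strategy by its conditional choice probabilities, using uniform probabilities where these are undefined. This replacement commutes with isomorphisms. By Kuhn 1953, it preserves the distribution over plays against all strategies of the other players, and hence preserves $R$. So the gap between Corollaries 4.3(b) and 4.6 is due to subgames, and not to the form of randomization.

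The examples are very large and are not strictly competitive. The best bounds for small games and for strictly competitive games are left open.

## Appendix A. For the Preliminaries

**Proof A.1** (for Proposition 2.1). Up to renaming, the normalized copies of $\Gamma$ are obtained by replacing each $U_i$ with $\beta_i\circ U_i$, where $\beta_i$ is any strictly increasing map into $[0,1]$. Let $u_1<\dots<u_m$ be the values of $U_i$. Then
$$\beta_i\circ U_i=\sum_j\lambda_j\mathbf 1\{U_i\ge u_j\},\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j=\beta_i(u_m)\le1.$$
Hence the gain from any deviation is at most $R(\Gamma,\sigma)$. Conversely, for each $u$, such maps $\beta_i$ approximate $\mathbf 1\{\,\cdot\ge u\}$ arbitrarily well on the values of $U_i$. This proves (a). The same argument, with play starting at $r$, proves (b). ∎

The next lemma uses the symmetry argument of Nash 1951. It relies on Kakutani 1941: a correspondence from a nonempty compact convex Euclidean set to itself has a fixed point if it has a closed graph and nonempty convex values.

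**Lemma A.2.** *Suppose $B:D\rightrightarrows D$ satisfies Kakutani's hypotheses. Suppose a finite group acts linearly, preserves $D$, and satisfies $B(\gamma x)=\gamma B(x)$. Then $B$ has a fixed point which the group fixes.*

*Proof.* Let $D^0$ be the set of points of $D$ fixed by the group. It is compact and convex, and it contains the average of each orbit. For $x\in D^0$, the set $B(x)$ is nonempty, convex, and preserved by the group, so it meets $D^0$. Apply Kakutani's theorem to $x\mapsto B(x)\cap D^0$ on $D^0$. ∎

## Appendix B. For Subgame Perfection

### B(i). The lower bound

**Proof B.1** (for Theorem 4.1). Suppose instead that the ordinal regret of $b$ is at most $1-4/\sqrt n$ in every subgame. Since ordinal regret is nonnegative, $n\ge16$. Set
$$\rho=\frac7{2\sqrt n}<1.$$

A *history* will mean a sequence of complete rounds. Let $s_i(h)$ be the probability under $b$, starting from history $h$, that player $i$ fails in none of the remaining rounds. If no rounds remain, $s_i(h)=1$.

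Fix a history $h$ with fewer than $n$ rounds, a player $i$, and her opponent $j$. Let $h'$ be the random history one round later. Below, $\Pr$ and $\mathbb E$ refer to this one round. Define $Q_i$ from the mixed action which $b$ gives player $j$ in this round. For $1\le k\le N$, let $E_k$ be the event that $i$ succeeds in this round with size at most $k$ and never fails afterwards. Its probability from $h$ is
$$f(k)=\mathbb E\big[\mathbf 1\{i\text{ succeeds with size}\le k\}\,s_i(h')\big].$$

*Claim 1: $f(k)\ge Q_i(k)-1+\rho+1/M$. Further, $s_1\ge\rho$ and $s_2\ge\rho$ at every history.*

Consider the plays through $h$. Those in which $i$ never fails after $h$ give her the same record for the rounds in $h$. Among these, $E_k$ consists of the plays whose next score is at least $1/k$. Every other play through $h$ gives her a record which is zero through the next round. Hence she strictly prefers each play in $E_k$ to each play through $h$ outside $E_k$. So in the subgame at $h$, the event $E_k$ has the form $\{U_i\ge u\}$.

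Let her deviate by using Lemma 3.1(a) with size $k$ now, and with size $N$ in every later round. This gives $E_k$ probability at least
$$(1-1/M)^nQ_i(k)\ge Q_i(k)-n/M.$$
Thus $f(k)\ge Q_i(k)-n/M-1+4/\sqrt n$. Since $(n+1)/M\le1/(2\sqrt n)$, the first assertion follows.

At $k=N$, it gives $s_i(h)=f(N)\ge\rho$. This proves the second assertion, because $h$ and $i$ were arbitrary and $s_i=1$ after the last round.

Now let $V_m$ be the maximum of $2s_1+s_2$ and $s_1+2s_2$ over all histories with $m$ rounds. Suppose $h$ has $m$ rounds, and write $V=V_{m+1}$. Note that $s_i(h')\le V/2$ and $s_j(h')\le V/2$.

*Claim 2:*
$$2s_i(h)+s_j(h)\le V-\frac V2\Pr(i\text{ fails})-\rho\Pr(i\text{ succeeds and }j\text{ fails}).$$

The left side is the expectation of
$$2\cdot\mathbf 1\{i\text{ succeeds}\}\,s_i(h')+\mathbf 1\{j\text{ succeeds}\}\,s_j(h').$$
If both players succeed, this quantity is at most $V$. If $i$ fails, it is at most $s_j(h')\le V/2$. If only $j$ fails, it equals $2s_i(h')\le V-s_j(h')\le V-\rho$, by Claim 1.

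*Claim 3: The two terms subtracted in Claim 2 sum to at least $\rho^2/4$.*

First suppose $f(K)\ge\rho/2$. Then $i$ succeeds with size at most $K$ with probability at least $\rho/2$. In that event $j$ fails, by Lemma 3.1(c). So the second term is at least $\rho^2/2$.

Second suppose $f(K)<\rho/2$. Claim 1 implies $Q_i(K)<1-\rho/2$. Let $k$ be the largest integer with $Q_i(k)\le1-\rho/2$. Then $K\le k<N$. Since $K\ge M$, Lemma 3.1(d) gives
$$Q_i(k)\ge Q_i(k+1)-1/M>1-\rho/2-1/M.$$
So Claim 1 gives $f(k)\ge\rho/2$.

Let $\lambda$ be the probability that $i$ uses a size at most $k$ in this round. Then $\rho/2\le f(k)\le\lambda V/2$. The two players' actions are independent, so Lemma 3.1(b) implies $\Pr(i\text{ fails})\ge\lambda\rho/2$. Hence the first term is at least
$$(\lambda V/2)(\rho/2)\ge\rho^2/4.$$

*Conclusion.* Claims 2 and 3 hold for every $h$ and both choices of $i$. So $V_m\le V_{m+1}-\rho^2/4$ for each $m<n$. Since $V_n=3$,
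$$0\le V_0\le3-n\rho^2/4=3-49/16<0.$$
This is a contradiction. ∎

### B(ii). The upper bound

Let $\Gamma$ be as in Theorem 4.2, and set $\eta=1/(4\sqrt n)$. For the next two lemmas, fix a player $i$ and behavioral strategies for the others.

Given a subgame root $r$ and a behavioral strategy $\pi$ for $i$, let $f_r^\pi(u)$ be the probability that $U_i\ge u$ when play starts at $r$. Let $g_r(u)$ be its maximum over $\pi$. A pure strategy attains this maximum, because behavioral strategies are mixtures of pure ones.

Call a strategy $\pi$ in $\Gamma_r$ *adequate* iff
$$f^\pi_{r'}(u)\ge g_{r'}(u)-(1-\eta)\tag{1}$$
for all real $u$ and all subgame roots $r'\succcurlyeq r$.

For $t\succcurlyeq r$, let the *weight* $x^\pi(t)$ be the product of the probabilities that $\pi$ gives to $i$'s choices on the path from $r$ to $t$. These are the realization weights of von Stengel 1996.

**Lemma B.2.** *Suppose $\pi$ and $\pi'$ are behavioral strategies for $i$ in $\Gamma_r$, and $\lambda\in[0,1]$. Then there is a behavioral strategy $\pi''$ with weights $(1-\lambda)x^\pi+\lambda x^{\pi'}$ such that*

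*(a) $f_r^{\pi''}=(1-\lambda)f_r^\pi+\lambda f_r^{\pi'}$, and*

*(b) at each subgame root $r'\succcurlyeq r$, the function $f_{r'}^{\pi''}$ is a convex combination of $f_{r'}^\pi$ and $f_{r'}^{\pi'}$.*

*Proof.* Put $x=(1-\lambda)x^\pi+\lambda x^{\pi'}$. Suppose $i$'s choice $c$ is feasible at $t$. Set $\pi''(c)=x(t\otimes c)/x(t)$ if $x(t)>0$, and $\pi''(c)=\pi(c)$ otherwise. By perfect recall, this does not depend on the node $t$ within the information set. Induction along the tree gives $x^{\pi''}=x$.

For any strategy, the weight at $r'$ times $f_{r'}(u)$ is a linear function of the weights at the terminal nodes. Its coefficients depend only on the other players' strategies. This proves (a), and it proves (b) when $x(r')>0$. When $x(r')=0$, all weights after $r'$ vanish, so $\pi''=\pi$ throughout $\Gamma_{r'}$. ∎

**Lemma B.3.** *Suppose $\Gamma_r$ has height at most $k\le n$. Then for each real $u$, player $i$ has an adequate strategy $\pi$ in $\Gamma_r$ with $f_r^\pi(u)\ge g_r(u)-2k\eta^2$.*

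*Proof.* Use induction on $k$. Put $L=2(k-1)\eta^2\le1/8$.

For each real $w$, define $\pi^w$ as follows. Begin with a pure strategy attaining $g_r(w)$. In each maximal proper subgame of $\Gamma_r$, replace it by the strategy that the inductive hypothesis provides for $w$. These subgames are disjoint, and there are none if $k=1$. Then $\pi^w$ satisfies (1) at every subgame root $r'\succ r$. Also,
$$f_r^{\pi^w}(w)\ge g_r(w)-L,\tag{2}$$
because the original pure strategy obtained at most $g_{r'}(w)$ upon entering such a subgame $\Gamma_{r'}$.

Let $v$ be the largest value of $U_i$ with $g_r(v)\ge1-\eta$. It exists because $g_r=1$ at the smallest value. Any $\pi$ with $f_r^\pi(v)\ge\eta$ satisfies (1) at $r$. Indeed, at thresholds up to $v$ we have $f_r^\pi\ge\eta$, and at thresholds above $v$ we have $g_r<1-\eta$.

If $f_r^{\pi^u}(v)\ge\eta$, take $\pi=\pi^u$. Otherwise let $\pi$ be given by Lemma B.2, with weight $1-2\eta$ on $\pi^u$ and weight $2\eta$ on $\pi^v$. By (2) and $\eta\le1/4$,
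$$f_r^\pi(v)\ge2\eta(1-\eta-L)\ge\eta.$$
Together with Lemma B.2(b), this shows that $\pi$ is adequate.

It remains to bound $f_r^\pi(u)$. If $u\le v$, then
$$f_r^{\pi^v}(u)\ge1-\eta-L\ge g_r(u)-L-\eta.$$
Averaging this with (2) gives $f_r^\pi(u)\ge g_r(u)-L-2\eta^2$. If $u>v$, then $f_r^{\pi^u}(u)\le f_r^{\pi^u}(v)<\eta$. So
$$f_r^\pi(u)\ge(1-2\eta)f_r^{\pi^u}(u)\ge g_r(u)-L-2\eta^2.$$
In both cases the loss is at most $L+2\eta^2=2k\eta^2$. ∎

**Proof B.4** (for Theorem 4.2). Take $\kappa>0$. There are only finitely many distinct functions $f_r(u)$, over all players, roots, and thresholds. Each is a polynomial in the behavioral probabilities. So there is $\alpha>0$ with the following property. Any behavioral strategy can be replaced by one giving every choice probability at least $\alpha$, while changing each $f_r(u)$ by at most $\kappa$, whatever the other players do.

Let $D_i$ be the set of weight vectors, computed from the root of $\Gamma$, of player $i$'s strategies with all probabilities at least $\alpha$. It is nonempty and compact. It is convex because, in Lemma B.2, each $\pi''(c)$ is a convex combination of $\pi(c)$ and $\pi'(c)$. All weights in $D_i$ are positive, so they determine the strategy continuously. Put $D=\prod_iD_i$.

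For $x\in D$, let $B_i(x)$ consist of those members of $D_i$ which, against $x_{-i}$, satisfy
$$f_r(u)\ge g_r(u)-(1-\eta)-\kappa$$
for all subgame roots $r$ and all $u$. This set is nonempty by Lemma B.3 and the choice of $\alpha$. It is convex by Lemma B.2(b). The correspondence $B=\prod_iB_i$ has a closed graph, because each $f_r(u)$ and $g_r(u)$ is continuous.

The automorphisms of $\Gamma$ form a finite group which permutes the coordinates of $D$. They commute with $B$, because they preserve subgame roots and the players' rankings of plays. Thus Lemma A.2 gives a symmetric behavioral profile with ordinal regret at most $1-\eta+\kappa$ in every subgame.

Finally, let $\kappa$ tend to zero and take a convergent subsequence of these profiles. Symmetry and the regret bounds pass to the limit. ∎

## Appendix C. For Nash Equilibrium

**Proof C.1** (for Theorem 4.4). Fix a player $i$ and mixed strategies for the others. Let $u_1<\dots<u_m$ be the values of $U_i$. Let $g_j$ be the largest probability of $\{U_i\ge u_j\}$ that she can obtain, and let the pure strategy $S^j$ obtain it.

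Put $\bar g_j=\max\{g_j,1/e\}$ for $j\le m$, and $\bar g_{m+1}=1/e$. Define $\mu_j=1-\bar g_{j+1}/\bar g_j\ge0$. Since $\bar g_1=1$,
$$\sum_j\mu_j\le\sum_j\ln(\bar g_j/\bar g_{j+1})=1.$$
Also $\mu_jg_j=\bar g_j-\bar g_{j+1}$, because $\mu_j>0$ implies $\bar g_j=g_j$.

Let her play each $S^j$ with probability $\mu_j$, and assign any remaining probability arbitrarily. Then
$$\Pr(U_i\ge u_j)\ge\sum_{l\ge j}\mu_lg_l=\bar g_j-1/e\ge g_j-1/e.$$

So the set $B_i(\sigma)$ of mixed strategies satisfying $\Pr(U_i\ge u_j)\ge g_j-1/e$ for all $j$ against $\sigma_{-i}$ is nonempty. It is convex, because these inequalities are linear in her own strategy. The correspondence $\prod_iB_i$ has a closed graph and commutes with automorphisms. Lemma A.2 gives the result. ∎

**Proof C.2** (for Theorem 4.5). Take a mixed profile $\sigma$, and define $Q_1$ and $Q_2$ from it. Put
$$\varepsilon=\max\{R(\Lambda_M,\sigma)+3/M,\;1/4\}.$$
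Since $1/4<1/e$, it suffices to show $\varepsilon\ge1/e$. Suppose instead that $\varepsilon<1/e$.

Let $f_i(k)=\Pr_\sigma(U_i\ge1/k)$. This is the probability that $i$ succeeds with size at most $k$. Lemma 3.1(a) implies
$$f_i(k)\ge Q_i(k)-\varepsilon+2/M\qquad(1\le k\le N).\tag{3}$$

*Claim 1: There is an integer $\ell$ with $1\le\ell\le K$ such that $Q_i(k+M\ell)\le Q_i(k)+1/M$ for both players $i$ and all $k\ge\ell$.*

Put $\ell_j=(M+1)^j$. By telescoping,
$$\sum_{j=0}^{2M-1}\sum_{i=1}^2\big(Q_i(\ell_{j+1})-Q_i(\ell_j)\big)\le2.$$
So for some $j$ the inner sum is at most $1/M$. Take $\ell=\ell_j$. Since $\ell_{j+1}=\ell+M\ell$, the claim holds at $k=\ell$. It holds for larger $k$ by Lemma 3.1(d).

The rules of success treat the two players alike, so assume $f_1(\ell)\le f_2(\ell)$. Lemma 3.1(c) implies $f_1(\ell)+f_2(\ell)\le1$. Thus
$$y_0=f_1(\ell)+\varepsilon$$
lies in $[\varepsilon,1)$. Define the positive nondecreasing function
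$$\phi(k)=\min\{1,\;Q_1(\max\{k,\ell\})+1/M\}.$$

For an action $(a,A)$ of player 1, let $w(a,A)$ be its probability of success against $\sigma_2$. Below, $\mathbb E$ averages over player 1's action, and $\phi$ abbreviates $\phi(|A|)$.

*Claim 2: $1\ge f_1(\ell)+\mathbb E[w/\phi]$.*

Fix $(a,A)$. Let $z(a,A)$ be the probability that player 2 succeeds against it with size at most $\ell$. The events defining $w$ and $z$ are disjoint, by Lemma 3.1(c). In the first, player 2's location lies in $A$. In the second, her location is at most $M\ell$, by the definition of an action. Hence Claim 1 gives
$$w+z\le Q_1(|A|+M\ell)\le\phi(|A|).$$
Since $\phi\le1$, it follows that $w/\phi+z\le1$. Take expectations, and use $\mathbb E[z]=f_2(\ell)\ge f_1(\ell)$.

*Claim 3: If $y_0\le y<1$, then $\mathbb E[w\,\mathbf 1\{\phi\le y\}]\ge y-\varepsilon$.*

By (3), $\phi(\ell)\le y_0\le y$. Also $\phi(N)=1>y$. So the largest $k$ with $\phi(k)\le y$ satisfies $\ell\le k<N$, and the expectation equals $f_1(k)$. By Claim 1,
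$$y<\phi(k+1)\le Q_1(k+1)+1/M\le Q_1(k)+2/M.$$
Now apply (3).

*Conclusion.* By (3), $\mathbb E[w]=f_1(N)\ge1-\varepsilon$. The identity $1/\phi=1+\int_\phi^1y^{-2}\,dy$ and Claim 3 then give
$$\mathbb E[w/\phi]\ge1-\varepsilon+\int_{y_0}^1\frac{y-\varepsilon}{y^2}\,dy=1-\ln y_0-\frac{\varepsilon}{y_0}.$$
Together with Claim 2, this implies $\psi(y_0)\le0$, where
$$\psi(y)=y-\varepsilon-\ln y-\varepsilon/y.$$
But $\psi(\varepsilon)=-\ln\varepsilon-1>0$, because $\varepsilon<1/e$. Further, $\psi'(y)=(y^2-y+\varepsilon)/y^2\ge0$, because $\varepsilon\ge1/4$. Since $y_0\ge\varepsilon$, it follows that $\psi(y_0)>0$. This is a contradiction. ∎
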